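\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\rank}{\operatorname{rank}}

\begin{document}

\title[Convergence rates with a dependent diagonal]{A Note on the Worst-Case Rate of Convergence to the Semicircular Law when the Diagonal is Dependent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
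We consider real symmetric matrices whose entries above the diagonal are independent and standardized, with bounded fourth moments, and whose diagonal may depend on these entries. Over all diagonals with empirical mean zero and empirical variance at most $\sigma^2$, the largest Kolmogorov distance to the semicircular law is asymptotic in probability to $(6\sigma^2/\pi^2)^{1/3}n^{-2/3}$. Reordering an i.i.d.\ normal diagonal attains this value. Thus, for real matrices whose diagonal need not be independent of the other entries, the rate $n^{-1/2}$ of Bai, Hu, Pan and Zhou can be improved to $n^{-2/3}$ and no further.
\end{abstract}

\subjclass{Primary 60B20; Secondary 60F05}
\keywords{convergence rate, Wigner matrix, semicircular law, dependent diagonal, lower bound}

\maketitle

\section{Introduction and the results.}

Let $\W_n=n^{-1/2}(x_{ij})_{i,j=1}^n$ be a real symmetric random matrix. It is called a Wigner matrix when the $x_{ij}$, $i\le j$, are independent and centered. For a symmetric $n\times n$ matrix $A$, the empirical spectral distribution $F^A(x)$ is the proportion of its eigenvalues not exceeding $x$. If the off-diagonal variances equal one, then under mild conditions $F^{\W_n}$ tends to the semicircular law $F$, whose density is $(2\pi)^{-1}\sqrt{4-x^2}$ on $[-2,2]$ (see \cite{AGZ,BS}). The speed of this convergence is measured by
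$$\Delta_p=\|F^{\W_n}-F\|:=\sup_x|F^{\W_n}(x)-F(x)|.$$

Building on the smoothing inequality of \cite{Bai}, Bai, Miao and Tsay \cite{BMT} obtained $\Delta_p=O_p(n^{-1/4})$. G\"otze and Tikhomirov \cite{GT} reached $O_p(n^{-1/2})$ with twelve moments. Bai, Hu, Pan and Zhou \cite{BHPZ} proved the same rate under separate hypotheses on the two parts of the matrix: six moments off the diagonal, and a common variance $\sigma^2$ and three moments on it. They left open the exact rate and the optimal conditions. For fully independent entries much more is now known. G\"otze, Naumov and Tikhomirov \cite{GNT} gave $\Delta_p=O_p(n^{-1}\log^{12}n)$ for unit variances and bounded fourth moments. Bourgade, Lopatto and Zeitouni \cite{BLZ} showed that the exact order in the bulk is $n^{-1}\log n$ for subexponential entries.

These results require the diagonal to be independent of the rest of the matrix. Work on deformed Wigner matrices, such as \cite{LSSY,CEH}, likewise takes the deformation to be deterministic or independent. If the diagonal is a function of the other entries, one can still use perturbation theory, but Weyl's inequality costs $n^{-1/2}\max_i|x_{ii}|$ and the Hoffman--Wielandt inequality costs $n^{-1/3}$.

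In this note we determine how far the theorem of \cite{BHPZ} can be improved, for real matrices, when nothing is assumed about the coupling between the two parts. For $d\in\R^n$, let $\W_n(d)$ be the matrix $\W_n$ with $x_{ii}=d_i$, and put
$$\bar d=\frac1n\sum_{i=1}^nd_i,\qquad \sigma(d)^2=\frac1n\sum_{i=1}^n(d_i-\bar d)^2,\qquad c_*=\Big(\frac6{\pi^2}\Big)^{1/3}=0.847\ldots$$
The laws of the entries may depend on $i$, $j$ and $n$.

\begin{theorem}\label{th1}
Assume that
\begin{itemize}
\item the $x_{ij}$, $1\le i<j\le n$, are real and independent,
\item $\E x_{ij}=0$ and $\E x_{ij}^2=1$ for $i<j$,
\item $\sup_n\sup_{i<j}\E x_{ij}^4<\infty$.
\end{itemize}
Let $\sigma_n$ be numbers with $n^{-1/2+\epsilon}\le\sigma_n\le n^{1/4-\epsilon}$ for some $\epsilon>0$ and all large $n$. Then
$$\Big(\frac n{\sigma_n}\Big)^{2/3}\sup_{d:\ \bar d=0,\ \sigma(d)\le\sigma_n}\|F^{\W_n(d)}-F\|\longrightarrow c_*\quad\mbox{in probability.}$$
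\end{theorem}

The order $n^{-2/3}$ is already reached by permuting an ordinary diagonal. For a law $\nu$ with mean zero and variance $\sigma^2\in(0,\infty)$, let
$$\rho(\nu)=\sigma^{-1}\int_0^1Q_\nu(t)Q_{N(0,1)}(t)\,dt,$$
where $Q$ denotes the quantile function. This is the correlation of a nonconstant nondecreasing function with a strictly increasing one, so $0<\rho(\nu)\le1$.

\begin{theorem}\label{th2}
Let the off-diagonal entries be as in Theorem \ref{th1}. Fix $\nu$ as above, and let $y_1,\dots,y_n$ be i.i.d.\ with law $\nu$, independent of these entries. There is a random permutation $\varpi$ such that the matrix with $x_{ii}=y_{\varpi(i)}$ has the following properties.
\begin{itemize}
\item[(i)] $\P\big(\Delta_p\ge\frac14\rho(\nu)^{4/3}(\sigma/n)^{2/3}\big)\to1$.
\item[(ii)] If $\nu=N(0,\sigma^2)$, then $(n/\sigma)^{2/3}\Delta_p\to c_*$ in probability.
\item[(iii)] If the $x_{ij}$, $i<j$, are identically distributed, then $x_{11},\dots,x_{nn}$ are again i.i.d.\ with law $\nu$.
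\end{itemize}
\end{theorem}

\begin{corollary}\label{cor}
Let the off-diagonal entries be as in Theorem \ref{th1}, and let the diagonal depend on them in any way.
\begin{itemize}
\item[(a)] If the $x_{ii}$ are independent of each other, $\E x_{ii}=0$, $\E x_{ii}^2=\sigma^2>0$ and $\sup_{n,i}\E|x_{ii}|^3<\infty$, then
$$\Delta_p\le(c_*+o_p(1))(\sigma/n)^{2/3}.$$
Neither the exponent nor the constant can be improved.
\item[(b)] If the $x_{ii}$ are arbitrarily dependent and $\sup_{n,i}\E|x_{ii}|^q<\infty$ for some $q>1$, then
$$\sqrt n\,\Delta_p=\frac1\pi\Big|\frac1n\sum_{i=1}^nx_{ii}\Big|+o_p(1).$$
In particular $\Delta_p=O_p(n^{-1/2})$.
\end{itemize}
\end{corollary}

\begin{remark}\label{rem}
The moment conditions on the diagonal in (a) are those of \cite{BHPZ}. By (b), their rate $n^{-1/2}$ needs no independence assumption on the diagonal, and it is exact when all $x_{ii}$ equal one random sign. In Section 4 we show that this rate can fail for each $q<1$. We also give a symmetric matrix of pairwise independent uniform signs for which $\P(1/6\le n^{2/3}\Delta_p\le1)\to1$. We do not treat complex entries, the endpoint $q=1$, or the best constant in Theorem \ref{th2} for a non-normal $\nu$.
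\end{remark}

Section 2 contains the deterministic inequalities on which the argument rests. We prove Theorem \ref{th1} in Section 3 and the remaining statements in Section 4. The results quoted from the literature are collected in Section 5. The letters $c,C$ stand for positive constants that do not depend on $n$ and may change between formulas, and $n$ is always large. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_p$ is the Schatten norm, so that $\|\cdot\|_2$ is the Frobenius norm. The Euclidean norm of a vector is $|\cdot|$.

\section{The main tool}

All matrices in this section are real, symmetric and $n\times n$. We use three standard facts.
\begin{itemize}
\item[(F1)] If $A\le B+tI+R$, then $F^A(x+t)\ge F^B(x)-n^{-1}\rank R$. This follows from the min-max principle.
\item[(F2)] For $t>0$, every $X$ is the sum of a matrix of norm at most $t$ and a matrix of rank at most $\|X\|_2^2/t^2$.
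\item[(F3)] If $g$ is Lipschitz, then $\|g(A)-g(B)\|_2\le{\rm Lip}(g)\|A-B\|_2$. To see this, evaluate both differences between eigenvectors of $A$ and eigenvectors of $B$.
\end{itemize}
We also use repeatedly that $F$ is Lipschitz with constant $1/\pi$. The first lemma is a form of the Hoffman--Wielandt inequality, and it is the source of the constant $c_*$.

\begin{lemma}\label{hw}
For all $H$ and $Z$,
$$\|F^{H+Z}-F\|\le\|F^H-F\|+\Big(\frac{3\|Z\|_2^2}{\pi^2n}\Big)^{1/3}.$$
\end{lemma}

\begin{proof}
Let $Q_0,Q_1$ be the quantile functions of $F^H,F^{H+Z}$, and let $\Delta=\|F^H-F\|$. The Hoffman--Wielandt inequality (see \cite{AGZ}) states that $\int_0^1(Q_0-Q_1)^2\le\|Z\|_2^2/n$.

Suppose that $F^{H+Z}(x)=F(x)+\Delta+k$ with $k>0$. For $t=F(x)+\Delta+r$ with $0<r<k$, we have $Q_1(t)\le x$. We also have $F(Q_0(t))\ge t-\Delta=F(x)+r$, so $Q_0(t)\ge x+\pi r$. Integrating in $r$ gives $\pi^2k^3/3\le\|Z\|_2^2/n$. If instead $F^{H+Z}(x)=F(x)-\Delta-k$, take $t=F(x)-\Delta-r$. Then $Q_1(t)>x$ and $Q_0(t)\le x-\pi r$, with the same conclusion.
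\end{proof}

The second lemma is a counting argument of Birman--Schwinger type. Near a given point $u$, it lets us replace a perturbation $D$ by a matrix $Z$ which may have much smaller Frobenius norm.

\begin{lemma}\label{loc}
Let $u\in\R$, $h>0$, $0<\delta\le1/3$ and $L=hI+|H-uI|$. Suppose that
$$\|L^{-1/2}(D-Z)L^{-1/2}\|_2^2\le\delta^3nh,\qquad\|Z\|_2^2\le9nh^3.$$
Then $\Delta_u=\sup_{|y-u|\le h/\sqrt\delta}|F^{H+Z}(y)-F(y)|$ satisfies
$$|F^{H+D}(u)-F(u)|-11\sqrt\delta\,h\le\Delta_u\le\|F^{H+D}-F\|+11\sqrt\delta\,h.$$
\end{lemma}

\begin{proof}
Applying (F2) to $L^{-1/2}(D-Z)L^{-1/2}$, we write $D-Z=R_1+R_2$ with $-\delta L\le R_1\le\delta L$ and $\rank R_2\le\delta nh$. Put $L'=hI+|H+Z-uI|$. By (F3), $\|L-L'\|_2\le\|Z\|_2$. Hence $\delta(L-L')=R_3+R_4$ with $\|R_3\|\le\sqrt\delta h$ and $\rank R_4\le9\delta nh$.

The functions $\psi_\pm(x)=x\pm(\delta h+\delta|x-u|+\sqrt\delta h)$ are strictly increasing, and
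$$\psi_-(H+Z)+R_2-R_4\le H+D\le\psi_+(H+Z)+R_2+R_4.$$
If $|y-u|\le h/\sqrt\delta$, then $|\psi_\pm(y)-y|\le3\sqrt\delta h$. So (F1) gives
$$F^{H+D}(y-3\sqrt\delta h)-10\delta h\le F^{H+Z}(y)\le F^{H+D}(y+3\sqrt\delta h)+10\delta h.$$
This proves the upper bound on $\Delta_u$. For the lower bound take $y=u\pm3\sqrt\delta h$, which is allowed because $\delta\le1/3$.
\end{proof}

These two lemmas take the place of Bai's inequality in \cite{BHPZ}. A variance bound for the Stieltjes transform concerns one diagonal at a time, whereas we need all diagonals at once and cannot afford to lose a constant factor.

\section{The proof of Theorem \ref{th1}.}

The idea is that compressing a traceless diagonal matrix to a narrow spectral window multiplies its Frobenius norm by at most about $\sqrt{2/n}$, and that this factor is attained in every direction within the window. This is the content of Lemma \ref{key}. We state the lemma, deduce the theorem from it, and then prove it.

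Put $\tau=\min(\epsilon/9,1/100)$, $h=(\sigma_n/n)^{2/3}$ and $v_0=n^{-1/2-4\tau}$. Then
\begin{equation}\label{scales}
nh^3=\sigma_n^2/n,\qquad nh\ge n^{6\tau},\qquad h/v_0\le n^{-2\tau}.
\end{equation}
Fix a sufficiently large constant $M\ge4$. Let $\cW_n$ be the class of real symmetric random matrices $H$ whose entries $H_{ij}$, $i\le j$, are independent, centered and bounded by $n^{-\tau}$, with
$$\E H_{ii}^2\le2/n,\qquad\E H_{ij}^2=1/n,\qquad\E H_{ij}^4\le M/n^2\quad(i<j).$$
Write $G(z)=(H-zI)^{-1}$ and $s_n(z)=n^{-1}\tr G(z)$. Let $s(z)$ be the Stieltjes transform of $F$, so that $|s|\le1$ and $1/s=-z-s$. An event holds with overwhelming probability (w.o.p.) if its complement has probability $O(n^{-K})$ for every $K$, uniformly in the parameters involved. Finally, let
$$\Pi Y=\diag(Y_{11},\dots,Y_{nn})-\frac{\tr Y}nI,\qquad B_u=I+\frac{|H-uI|}{v_0}.$$
Thus $\Pi$ is the orthogonal projection onto the traceless diagonal matrices.

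\begin{lemma}\label{key}
Let $H\in\cW_n$. With probability tending to one, for all $u\in[-2,2]$ and all real symmetric $Y$,
\begin{equation}\label{rip}
\big|\,n\|\Pi Y\|_2^2-2\|Y\|_2^2\,\big|\le n^{-\tau/2}\|B_u^{1/2}YB_u^{1/2}\|_2^2.
\end{equation}
\end{lemma}

The closest results known to us are the eigenstate thermalization bounds of Cipolloni, Erd\H os and Schr\"oder \cite{CES1,CES2}. They control one deterministic matrix in the eigenbasis of $H$. In contrast, \eqref{rip} controls all diagonal matrices simultaneously, including those which depend on $H$.

\subsection{Known results and a preliminary lemma}

We begin with the usual truncation. Let $T=n^{1/2-\tau}/2$. For $i<j$, let $\mu_{ij}$ and $\varsigma_{ij}^2$ be the mean and variance of $\hat x_{ij}=x_{ij}I(|x_{ij}|\le T)$. Then $|\mu_{ij}|\le CT^{-3}$ and $|\varsigma_{ij}-1|\le CT^{-2}$. Define
\begin{equation}\label{H}
H_{ij}=H_{ji}=\frac{\hat x_{ij}-\mu_{ij}}{\sqrt n\,\varsigma_{ij}}\quad(i<j),\qquad H_{ii}=0.
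\end{equation}
Then $H\in\cW_n$, and the off-diagonal entries of $\W_n(0)-H$ are
$$n^{-1/2}(x_{ij}-\hat x_{ij})+n^{-1/2}\mu_{ij}+(\varsigma_{ij}-1)H_{ij}.$$
The first terms form a matrix with $O_p(n^2T^{-4})=O_p(n^{4\tau})$ nonzero entries. The second terms form a matrix of norm $O(n^{-1+3\tau})$. By Lemma \ref{bern}, the third terms form a matrix of norm $O_p(T^{-2}\log n)$. Hence (F1) and \eqref{scales} give
\begin{equation}\label{trunc}
\sup_{d\in\R^n}\Big|\,\|F^{\W_n(d)}-F\|-\|F^{H+n^{-1/2}\diag(d)}-F\|\,\Big|=o_p(h).
\end{equation}
If $\bar d=0$, then $D=n^{-1/2}\diag(d)$ is traceless and $\|D\|_2=\sigma(d)$.

We shall also need an elementary estimate. For $n^{-1}\le v\le1$ and $x\in\R$,
\begin{equation}\label{dyadic}
\frac{c\,I(|x|\le n)}{v+|x|}\le\sum_{k\ge0:\ 2^kv\le2n}\Im\frac1{x-i2^kv}\le\frac C{v+|x|}.
\end{equation}
The sum has $O(\log n)$ terms. Note that $\|H\|\le n^{1-\tau}$ for all $H\in\cW_n$.

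The rate in \cite{GNT} is stated for a diagonal of unit variance. We transfer it to the zero diagonal.

\begin{lemma}\label{zero}
The matrix \eqref{H} satisfies $\|F^H-F\|\le n^{-1+\tau}$ with probability tending to one.
\end{lemma}

\begin{proof}
Let $\tilde H=H+n^{-1/2}\diag(\varepsilon_i)$, where the $\varepsilon_i$ are independent uniform signs, independent of $H$. Put $v=n^{-1+\tau}$, fix $|u|\le3$, and let $L=vI+|H-uI|$ and $w_i=L^{-1/2}e_i$. By \eqref{dyadic} and Lemma \ref{local}, $\max_i|w_i|^2\le C\log n$ w.o.p. Given such an $H$, the sum
$$L^{-1/2}(\tilde H-H)L^{-1/2}=n^{-1/2}\sum_i\varepsilon_iw_iw_i^T$$
has summands of norm at most $Cn^{-1/2}\log n$. Since $\sum_iw_iw_i^T=L^{-1}\le v^{-1}I$, its matrix variance is at most $Cn^{-\tau}\log n$. By Lemma \ref{bern}, its norm is at most $1/2$ w.o.p. In that case $H-L/2\le\tilde H\le H+L/2$, and therefore
$$F^H(u-v)\le F^{\tilde H}(u)\le F^H(u+v).$$
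Using this for all $u\in v\mathbb Z\cap[-3,3]$, we get $\|F^H-F\|\le\|F^{\tilde H}-F\|+2v/\pi$. Lemma \ref{gnt} finishes the proof.
\end{proof}

\subsection{The reduction to Lemma \ref{key}}

Let $H$ be the matrix \eqref{H}, and work on the event of Lemma \ref{key}. For $|u|\le2$, let $P_u$ be the spectral projection of $H$ for $[u-v_0,u+v_0]$. On symmetric matrices $Y=P_uYP_u$, the right side of \eqref{rip} is at most $4n^{-\tau/2}\|Y\|_2^2$. The map $Y\mapsto nP_u(\Pi Y)P_u-2Y$ is self-adjoint on this space, so
\begin{equation}\label{inv}
\|nP_u(\Pi Y)P_u-2Y\|_2\le4n^{-\tau/2}\|Y\|_2\qquad(Y=P_uYP_u).
\end{equation}
If $D$ is traceless and diagonal, then $|\tr DY|\le\|D\|_2\|\Pi Y\|_2$. We apply this and \eqref{rip} to $Y=P_uXP_u$ and to $Y=B_u^{-1/2}XB_u^{-1/2}$, and maximize over symmetric $X$ with $\|X\|_2=1$. The result is
\begin{equation}\label{dual}
\|P_uDP_u\|_2^2\le\frac{2+4n^{-\tau/2}}n\|D\|_2^2,\qquad\|B_u^{-1/2}DB_u^{-1/2}\|_2^2\le\frac3n\|D\|_2^2.
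\end{equation}

Suppose now that $\|D\|_2\le2\sigma_n$. We check the hypotheses of Lemma \ref{loc} for $Z=P_uDP_u$ and $\delta=n^{-\tau/2}$. The bound $\|Z\|_2^2\le9nh^3$ follows from \eqref{scales} and \eqref{dual}. Next, $h+|x|\ge h(1+|x|/v_0)$ for all $x$, and $h+|x|\ge\frac12v_0(1+|x|/v_0)$ for $|x|>v_0$. In an eigenbasis of $H$, the matrix $D-Z$ consists of those entries of $D$ which have at least one index outside the window. Therefore
$$\|L^{-1/2}(D-Z)L^{-1/2}\|_2^2\le\frac2{hv_0}\|B_u^{-1/2}DB_u^{-1/2}\|_2^2\le24\frac h{v_0}\,nh\le\delta^3nh.$$
Lemma \ref{loc} now gives, uniformly in $|u|\le2$ and in such $D$,
\begin{gather}
|F^{H+D}(u)-F(u)|\le\|F^{H+P_uDP_u}-F\|+o(h),\label{up}\\
\|F^{H+D}-F\|\ge\sup_{|y|\le n^{\tau/4}h}|F^{H+P_0DP_0}(y)-F(y)|-o(h).\label{low}
\end{gather}

\emph{The upper bound.} Let $\|D\|_2\le\sigma_n$. By \eqref{dual}, $\|P_uDP_u\|_2^2\le(2+o(1))nh^3$. By monotonicity, only $u\in[-2,2]$ matters in the Kolmogorov distance. So \eqref{up} and Lemmas \ref{hw} and \ref{zero} yield
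$$\sup_D\|F^{H+D}-F\|\le\Big(\frac{6h^3}{\pi^2}\Big)^{1/3}+o_p(h)=(c_*+o_p(1))h.$$

\emph{The lower bound.} Let $\chi$ be a fixed real function of bounded variation with $|\chi(t)|\le C/(1+t^2)$, and put $V(\chi)=\frac2\pi\int\chi^2$. We claim that
\begin{equation}\label{norms}
\frac{\|\chi(H/h)\|_2^2}{nh}\to\frac{V(\chi)}2,\qquad\frac{\|\Pi\chi(H/h)\|_2^2}h\to V(\chi)\qquad\mbox{in probability.}
\end{equation}
The first limit follows by integration by parts, since $\|F^H-F\|=o_p(h)$ and $F'(0)=1/\pi$. For the second, apply \eqref{rip} with $u=0$ and note that
$$\|B_0^{1/2}\chi(H/h)B_0^{1/2}\|_2^2\le C\tr(I+H^2/h^2)^{-1}=O_p(nh).$$

Now define
\begin{equation}\label{D0}
\varphi_0(t)=-tI(0\le t\le\pi c_*),\qquad Y_0=h\varphi_0(H/h),\qquad D_0=\sigma_n\frac{\Pi Y_0}{\|\Pi Y_0\|_2}.
\end{equation}
Here and below $0/0$ is read as $0$. Adding $Y_0$ to $H$ moves every eigenvalue in $[0,\pi c_*h]$ to $0$. Hence
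$$F^{H+Y_0}(0)=F^H(\pi c_*h)=F(0)+(c_*+o_p(1))h.$$
Since $V(\varphi_0)=4$, \eqref{norms} gives $\|Y_0\|_2^2=(2+o_p(1))nh^3$ and $\|\Pi Y_0\|_2=(2+o_p(1))\sigma_n/n$. Thus $D_0=(\frac12+o_p(1))n\Pi Y_0$. As $Y_0=P_0Y_0P_0$, \eqref{inv} shows that $\|P_0D_0P_0-Y_0\|_2^2=o_p(nh^3)$.

Let $D$ be any random traceless diagonal matrix with $\|D-D_0\|_2=o_p(\sigma_n)$. By \eqref{dual}, we again have $\|P_0DP_0-Y_0\|_2^2=o_p(nh^3)$. For each fixed $t>0$, (F1) and (F2) give $F^{H+P_0DP_0}(th)\ge F^{H+Y_0}(0)-o_p(h)$. Since $t$ is arbitrary, \eqref{low} yields
\begin{equation}\label{sharp}
\|F^{H+D}-F\|\ge(c_*-o_p(1))h.
\end{equation}
The choice $D=D_0$, the upper bound and \eqref{trunc} prove Theorem \ref{th1}, subject to Lemma \ref{key}.

\subsection{The proof of Lemma \ref{key}}

We encode \eqref{rip} in a smooth function of $H$, estimate this function for the Gaussian orthogonal ensemble (GOE), and then compare. The interpolation in Step 4 and its self-consistent use follow Knowles and Yin \cite{KY}. The idea of gaining from an index which occurs an odd number of times is also known, see \cite{KY,SX}.

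\medskip\noindent\emph{Step 1. A smooth function.}
Fix $|u|\le3$. Let $z_k=u+i2^kv_0$ for those $k\ge0$ with $2^kv_0\le2n$, and let $\mathcal Z$ consist of these points and their conjugates. Put
$$A=A(H)=\frac{v_0}{2i}\sum_k\big(G(z_k)-G(\bar z_k)\big).$$
By \eqref{dyadic}, $0<A\le CB_u^{-1}$ for every real symmetric $H$, and $A\ge cB_u^{-1}$ for $H\in\cW_n$.

Identify $n\times n$ matrices with $\mathbb C^n\otimes\mathbb C^n$, so that $X\mapsto AXA^T$ is the operator $A\otimes A$. Let $\cS X=X^T$, fix an even integer $p\ge16/\tau$, and define
\begin{gather*}
\cT=n^{3\tau/4}(n\Pi-I\otimes I-\cS),\qquad\cN=(A^{1/2}\otimes A^{1/2})\,\cT\,(A^{1/2}\otimes A^{1/2}),\\
\Phi(H)=\tr\cN^p=\tr\big(\cT(A\otimes A)\big)^p.
\end{gather*}
The operator $\cN$ is real and symmetric, commutes with $\cS$, and vanishes on antisymmetric matrices. Hence
\begin{equation}\label{N}
\|\cN\|=n^{3\tau/4}\sup\big|\,n\|\Pi Y\|_2^2-2\|Y\|_2^2\,\big|,
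\end{equation}
where $Y=A^{1/2}XA^{1/2}$ and $X$ runs over the real symmetric matrices with $\|X\|_2=1$.

We shall use two properties of $\Phi$. First, $\Phi(\Sigma H\Sigma)=\Phi(H)$ for every diagonal matrix $\Sigma$ of signs, because $\cT$ commutes with $\Sigma\otimes\Sigma$. Second, $\Phi$ is a polynomial in resolvents of norm at most $1/v_0$. So $\Phi$ and its derivatives up to order nine are bounded by $n^C$ on all real symmetric matrices.

It suffices to prove that, uniformly in $u$,
\begin{equation}\label{goal}
\Lambda:=1+\sup_{H\in\cW_n}\E\Phi(H)\le3.
\end{equation}
Indeed, Markov's inequality then gives $\P(\|\cN\|>n^{\tau/8})\le3n^{-2}$. We take a union bound over $u\in v_0\mathbb Z\cap[-3,3]$. If $|u'-u|\le v_0$, then $A^{-1}\le CB_{u'}$, and both matrices are functions of $H$. Computing in an eigenbasis of $H$, we get $\|A^{-1/2}YA^{-1/2}\|_2\le C\|B_{u'}^{1/2}YB_{u'}^{1/2}\|_2$. Thus \eqref{N} gives \eqref{rip} at every point of $[-2,2]$, with the factor $Cn^{-5\tau/8}\le n^{-\tau/2}$.

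\medskip\noindent\emph{Step 2. The Gaussian case.}
Let $H^g$ be a GOE matrix with off-diagonal variance $1/n$. Replace the entries exceeding $n^{-\tau}/2$ in modulus by zero, and rescale the off-diagonal entries to variance $1/n$. This gives $H^0\in\cW_n$ with $\E\|H^0-H^g\|\le e^{-\sqrt n}$. We shall show that for $H^g$,
\begin{equation}\label{gauss}
\|\cN\|\le Cn^{-\tau/4}\log n\qquad\mbox{w.o.p.}
\end{equation}
Since $\Phi\le n^2\|\cN\|^p$, the polynomial bounds on $\Phi$ and its gradient then imply
\begin{equation}\label{start}
\E\Phi(H^0)\le1.
\end{equation}

Write $H^g=U\diag(\lambda)U^T$, with $U$ Haar distributed on $SO(n)$ and independent of $\lambda$. By Lemma \ref{local} for $H^0$ and the above coupling, $H^g$ satisfies $\max_k\Im s_n(z_k)\le3$ w.o.p. We condition on a $\lambda$ with this property. Let $P$ be the spectral projection for $\{x:|x-u|\le n^{-1/2-\tau}\}$, and let $A_1=(I-P)A$. Then
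$$\rank P\le Cn^{1/2-\tau},\quad\tr A\le Cnv_0\log n,\quad\|A\|\le C,\quad\|A_1\|\le Cn^{-3\tau}.$$
For $Y$ as in \eqref{N}, write $Y=Y_1+Y_2$, where
$$Y_1=PYP,\qquad Y_2=A_1^{1/2}XA^{1/2}+A^{1/2}PXA_1^{1/2}.$$
Clearly $\|Y_1\|_2\le C$ and $\|Y_2\|_2\le n^{-\tau}$.

We first consider $Y_1$. The range of $P$ is a uniformly distributed subspace. We may therefore realize it inside the range of an $n\times m$ standard Gaussian matrix $\Gamma$, where $m=\lceil Cn^{1/2-\tau}\rceil$. Let $g_i^T$ be the rows of $\Gamma$. The vectors
$$w_i=\big(1,\ g_i,\ 2^{-1/2}(g_ig_i^T-I)\big)\in\R\oplus\R^m\oplus{\rm Sym}_m$$
are i.i.d., and $\E w_iw_i^T$ is the identity when ${\rm Sym}_m$ carries the Frobenius inner product. Multiplying $w_i$ by $I(|g_i|^2\le2m)$ changes none of these vectors w.o.p., changes $\E w_iw_i^T$ by $O(e^{-cm})$, and ensures $|w_i|^2\le Cm^2$. Lemma \ref{bern}, with both parameters equal to $Cm^2/n$, gives
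\begin{equation}\label{cov}
\Big\|\frac1n\sum_iw_iw_i^T-I\Big\|\le\eta:=Cn^{-\tau}\log n\qquad\mbox{w.o.p.}
\end{equation}
We can write $Y_1=n^{-1}\Gamma X_1\Gamma^T$ with $X_1\in{\rm Sym}_m$. The middle block of \eqref{cov} says that $\|n^{-1}\Gamma^T\Gamma-I\|\le\eta$, so $\|Y_1\|_2=(1+O(\eta))\|X_1\|_2$. Testing \eqref{cov} on the vectors $(t,0,\sqrt2X_1)$ gives
$$n\|\Pi Y_1\|_2^2=\min_{t\in\R}\frac1n\sum_i\big(t+g_i^TX_1g_i-\tr X_1\big)^2=(2+O(\eta))\|X_1\|_2^2.$$
Thus, w.o.p.\ and for all $X$,
\begin{equation}\label{Y1}
\big|\,n\|\Pi Y_1\|_2^2-2\|Y_1\|_2^2\,\big|\le C\eta.
\end{equation}

We turn to $Y_2$. By duality, $\|\Pi Y_2\|_2\le2\sup_D\|A_1^{1/2}DA^{1/2}\|_2$, where $D$ is traceless and diagonal with $\|D\|_2=1$. For a set $J$ of $k\ge1$ indices, let
$$D_J=\diag(1_J)-(k/n)I,\qquad f_J(U)=\|A_1^{1/2}D_JA^{1/2}\|_2.$$
Then $\|D_J\|\le1$ and $\|D_J\|_2^2\le k$. As $D_J$ is traceless, the diagonal entries of $U^TD_JU$ have second moment $2\|D_J\|_2^2/(n(n+2))$. By symmetry, the other entries have second moment at most $\|D_J\|_2^2/(n(n-1))$. Hence
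$$\E f_J\le\sqrt{2k}\,n^{-1}\tr A\le C\sqrt k\,v_0\log n.$$
Moreover, $f_J$ is Lipschitz in $U$ with constant $2(\|A_1\|\|A\|)^{1/2}\le Cn^{-3\tau/2}$. By Lemma \ref{haar},
$$f_J\le Cn^{-3\tau/2}\sqrt{k/n}\,\log n$$
outside an event of probability $Ce^{-ck\log^2n}$. There are at most $n^k$ sets of size $k$, so w.o.p.\ this bound holds for all $J$.

Let $a\in\R^n$ have nonnegative coordinates $a_{(1)}\ge\dots\ge a_{(n)}$, put $a_{(n+1)}=0$, and let $J_k$ index the $k$ largest. Then $\diag(a)-\bar aI=\sum_k(a_{(k)}-a_{(k+1)})D_{J_k}$, and
$$\sum_k(a_{(k)}-a_{(k+1)})\sqrt k\le\sum_ka_{(k)}k^{-1/2}\le|a|\sqrt{1+\log n}.$$
We apply this to the positive and negative parts of $D$. It follows that, w.o.p.\ and for all $X$,
$$\sqrt n\|\Pi Y_2\|_2\le Cn^{-3\tau/2}\log^2n\le n^{-\tau}.$$
Together with \eqref{Y1} and \eqref{N}, this proves \eqref{gauss}.

\medskip\noindent\emph{Step 3. The derivatives of $\Phi$.}
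Let $H\in\cW_n$. By Lemma \ref{local}, the event
$$\Omega=\{|G_{ab}(z)|\le2\mbox{ for all }a,b\mbox{ and all }z\in\mathcal Z\}$$
holds w.o.p. For $z\in\mathcal Z$ put $y_{az}=v_0^{1/2}A^{-1/2}G(z)e_a$. Since $|G(z)|\le\sqrt2\,v_0^{-1}B_u^{-1}\le CA/v_0$ and these matrices commute, we have $v_0A^{-1}|G(z)|^2\le CA/v_0$. Therefore, on $\Omega$,
\begin{equation}\label{y}
|y_{az}|^2\le CA_{aa}/v_0\le C\log n,\qquad\sum_ay_{az}y_{az}^*\le Cv_0^{-1}I.
\end{equation}

Let $J$ be a set of at most four indices. Let $V$ be a complex symmetric matrix supported on $J\times J$, with entries bounded by $r=(\log n)^{-3}$. On $\Omega$, the resolvent expansion gives
$$(H+V-zI)^{-1}=G(z)-G(z)\Theta_zG(z),\qquad\Theta_z=\sum_{j\ge0}V(-G(z)V)^j.$$
The series involves only the $J\times J$ block of $G(z)$, which has norm at most $8$. Hence $\Theta_z$ is holomorphic in $V$, is supported on $J\times J$, and has entries $O(r)$. It follows that $A(H+V)=A^{1/2}(I+K)A^{1/2}$, where
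$$K=\sum_{z\in\mathcal Z}\sum_{a,b\in J}c_{abz}\,y_{az}y_{bz}^T,\qquad|c_{abz}|\le Cr,\qquad\|K\|\le\frac C{\log n}.$$
By cyclicity of the trace, $\Phi(H+V)=\tr(\cN+\cN\cK)^p$ with $\cK=K\otimes(I+K)+I\otimes K$. Conjugation by $\cS$ shows that $\|\cN(I\otimes K)\|_p=\|\cN(K\otimes I)\|_p$. So H\"older's inequality yields
\begin{equation}\label{holder}
|\Phi(H+V)-\Phi(H)|\le C\|\cN\|_p^{p-1}\|\cN(K\otimes I)\|_p.
\end{equation}

For a nonzero vector $y$, the operator $\cE=|y|^{-2}yy^*\otimes I$ is an orthogonal projection. Jensen's inequality, applied in an eigenbasis of $\cE\cN^2\cE$ on the range of $\cE$, gives $\|\cN\cE\|_p^p=\tr(\cE\cN^2\cE)^{p/2}\le\tr\cN^p\cE$. Thus, for any vector $y'$,
$$\|\cN(yy'^T\otimes I)\|_p=|y||y'|\,\|\cN\cE\|_p\le|y|^{1-2/p}|y'|\big(\tr\cN^p(yy^*\otimes I)\big)^{1/p}.$$
Note that $\Phi(H)>0$, because $A$ is invertible and $\cT\ne0$. Define
$$\theta_a=\Big(\Phi(H)^{-1}\sum_{z\in\mathcal Z}\tr\cN^p(y_{az}y_{az}^*\otimes I)\Big)^{1/p}.$$
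By \eqref{y}, $\|\cN(K\otimes I)\|_p\le Cr(\log n)^2\|\cN\|_p\sum_{a\in J}\theta_a$. We also have the trivial bound $\|K\|\|\cN\|_p$. Inserting both in \eqref{holder}, we obtain on $\Omega$
\begin{equation}\label{osc}
|\Phi(H+V)-\Phi(H)|\le\Phi(H)\,\theta_J,\qquad\theta_J:=\min\Big(1,\sum_{a\in J}\theta_a\Big).
\end{equation}
The second bound in \eqref{y} shows that the $\theta_a$ are small on average:
\begin{equation}\label{theta}
\frac1n\sum_a\theta_a\le\Big(\frac1n\sum_a\theta_a^p\Big)^{1/p}\le\Big(\frac{C\log n}{nv_0}\Big)^{1/p}\le n^{-1/(3p)}.
\end{equation}

Let $\partial_{ab}$ denote differentiation in the variable $H_{ab}=H_{ba}$. Let $\partial$ be any product of between one and nine such derivatives with indices in $J$. We apply Cauchy's estimates to \eqref{osc} on $\Omega$, and use the polynomial bound outside $\Omega$. With $l_n=(\log n)^{28}$, this gives
\begin{equation}\label{der}
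\E\sup_V|\partial\Phi(H+V)|\le l_n\,\E\big[\Phi(H)\theta_JI(\Omega)\big]+n^{-10}\le l_n\Lambda,
\end{equation}
where $V$ now runs over the real symmetric matrices supported on $J\times J$ with entries bounded by $2n^{-\tau}$.

\medskip\noindent\emph{Step 4. The comparison.}
Let $H^1\in\cW_n$, and let $\mu^0_{ab},\mu^1_{ab}$ be the laws of $H^0_{ab},H^1_{ab}$. For $0\le t\le1$, let $H^t\in\cW_n$ have entries with laws $t\mu^1_{ab}+(1-t)\mu^0_{ab}$. Write $H_{ab\to w}$ for $H$ with the entries $(a,b)$ and $(b,a)$ set to $w$. Then
$$\frac d{dt}\E\Phi(H^t)=\sum_{a\le b}\int\E\Phi(H^t_{ab\to w})\,(\mu^1_{ab}-\mu^0_{ab})(dw).$$
We expand at $w=0$, to first order if $a=b$ and to third order if $a<b$. The means agree in both cases, and the variances agree when $a<b$. Hence $|\frac d{dt}\E\Phi(H^t)|\le C(S_1+S_2+S_3)$, where
\begin{align*}
S_1&=n^{-1}\sum_a\E\sup_{|w|\le n^{-\tau}}|\partial_{aa}^2\Phi(H^t_{aa\to w})|,\\
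S_2&=n^{-2}\sum_{a<b}\E\sup_{|w|\le n^{-\tau}}|\partial_{ab}^4\Phi(H^t_{ab\to w})|,\\
S_3&=n^{-3/2}\sum_{a<b}|\E\,\partial_{ab}^3\Phi(H^t_{ab\to0})|.
\end{align*}
The first inequality in \eqref{der}, together with \eqref{theta}, gives
$$S_1+S_2\le Cl_nn^{-1/(3p)}\Lambda.$$

It remains to bound $S_3$. Fix $a<b$, and regard $\Psi=\partial_{ab}^3\Phi(H^t_{ab\to0})$ as a function of $\xi=(H^t_{aj})_{j\ne a,b}$ and $\xi'=(H^t_{bk})_{k\ne a,b}$. Conjugation by a sign at the index $a$ reverses $H_{ab}$ and $\xi$ and leaves $\Phi$ unchanged. So $\Psi$ is odd in $\xi$, and likewise in $\xi'$. Consequently
$$4\Psi(\xi,\xi')=\Psi(\xi,\xi')-\Psi(-\xi,\xi')-\Psi(\xi,-\xi')+\Psi(-\xi,-\xi').$$
We reverse the coordinates of $\xi$ and of $\xi'$ one at a time. The right side becomes a sum of $(n-2)^2$ double differences, each in a single pair $(\xi_j,\xi'_k)$. Each is taken at a matrix $H^{jk}$ obtained from $H^t$ by reversing a deterministic set of entries, so that $H^{jk}\in\cW_n$.

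The functional $g\mapsto\E[g(\xi_j)-g(-\xi_j)]$ vanishes on polynomials of degree at most two. By Taylor's formula with integral remainder, it is the integral of $g'''$ against a signed measure on $[-n^{-\tau},n^{-\tau}]$ of total variation at most $\E|\xi_j|^3\le Cn^{-3/2}$. The same holds for $\xi'_k$. We use this in both variables, conditionally on all other entries, and then apply \eqref{der} with $J=\{a,b,j,k\}$. The expectation of each double difference is thus bounded in modulus by
$$Cn^{-3}\,\E\sup_V|\partial_{aj}^3\partial_{bk}^3\partial_{ab}^3\Phi(H^{jk}+V)|\le Cn^{-3}l_n\Lambda.$$
Hence $|\E\Psi|\le Cn^{-1}l_n\Lambda$, and $S_3\le Cn^{-1/2}l_n\Lambda$.

Finally, we integrate in $t$, use \eqref{start} and take the supremum over $H^1$. This gives $\Lambda\le2+o(1)\Lambda$. Since $\Lambda$ is finite, \eqref{goal} follows, and Lemma \ref{key} is proved. \qed

\section{The proofs of Theorem \ref{th2} and Corollary \ref{cor}.}

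In this section $H$ is again the matrix \eqref{H}.

\subsection{A preliminary lemma}

We first show that the entries of diagonals such as $D_0$ have an approximately normal empirical distribution. Normal limits for entries of functions of Wigner matrices are known, see \cite{PRS,CES3}. We give the usual Schur complement argument, since we need a mesoscopic scale with only four moments.

\begin{lemma}\label{clt}
Let $\chi$ be as in \eqref{norms}, with $V(\chi)>0$, and put $\gamma_i(\chi)=\sqrt{n/h}\,(\Pi\chi(H/h))_{ii}$. The empirical distribution of $\gamma_1(\chi),\dots,\gamma_n(\chi)$ converges in probability to $N(0,V(\chi))$ in the quadratic Wasserstein distance.
\end{lemma}

\begin{proof}
By \eqref{norms}, $n^{-1}\sum_i\gamma_i(\chi)^2\to V(\chi)$ in probability. So it suffices to prove weak convergence. As $\gamma_i$ is linear in $\chi$, the same limit lets us restrict $\chi$ to a dense subset of $L^2(\R)$. We take finite sums $\chi(t)=\sum_l\alpha_l\Im(t-\zeta_l)^{-1}$ with $\alpha_l\in\R$ and $\Im\zeta_l>0$. They are dense because a function orthogonal to all of them has zero Poisson integral. For such $\chi$,
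$$\gamma_i=\sqrt{nh}\sum_l\alpha_l\Im\big(G_{ii}(h\zeta_l)-s_n(h\zeta_l)\big).$$

Choose any $i\ne j$, possibly depending on $n$, and let $J=\{i,j\}$. Let $H'$ be $H$ with the rows and columns in $J$ removed, and let $G'$ be its resolvent. Let $a_i,a_j\in\R^{n-2}$ be the corresponding columns of $\sqrt nH$ without their entries in $J$. For $z=h\zeta_l$, interlacing and Lemma \ref{zero} show that both $s_n(z)$ and $n^{-1}\tr G'(z)$ equal
$$s(z)+O_p\big(n^\tau/(nh)\big)=s(z)+o_p\big((nh)^{-1/2}\big).$$
For $k,k'\in J$ put
$$\varepsilon_{kk'}=n^{-1}\big(a_k^TG'a_{k'}-\delta_{kk'}\tr G'\big)-H_{kk'}.$$
Given $H'$, its second moment is at most $Cn^{-2}\|G'\|_2^2+C/n=O_p(1/(nh))$. By the Schur complement formula, the $J\times J$ block of $G$ is
$$G_{JJ}=\big((-z-n^{-1}\tr G')I-\varepsilon\big)^{-1}=sI+s^2\varepsilon+o_p\big((nh)^{-1/2}\big).$$
Since $z\to0$, we have $s(z)^2\to-1$. With $R=\chi(H'/h)$, it follows that
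$$\gamma_k=-(nh)^{-1/2}\big(a_k^TRa_k-\tr R\big)+o_p(1),\qquad k\in J.$$

Here $\|R\|\le C$, and $2\|R\|_2^2/(nh)\to V(\chi)$ in probability by interlacing and \eqref{norms}. Lemma \ref{local} and the identity $G'_{bb}=G_{bb}-G_{bJ}(G_{JJ})^{-1}G_{Jb}$ give $\max_b|G'_{bb}|=O_p(1)$. Thus $\sum_bR_{bb}^2=O_p(nh^2)$, and the diagonal of $R$ contributes $o_p(1)$ to $\gamma_k$. The vectors $a_i,a_j$ and the matrix $H'$ are independent. Applying Lemma \ref{dj} conditionally on $H'$, we see that $(\gamma_i,\gamma_j)$ tends in law to a pair of independent $N(0,V(\chi))$ variables. The indices were arbitrary, so this convergence is uniform in $i\ne j$. Chebyshev's inequality, applied to $n^{-1}\sum_if(\gamma_i)$ for bounded continuous $f$, completes the proof.
\end{proof}

\subsection{The proof of Theorem \ref{th2}}

Take $\sigma_n=\sigma$, so that $\sigma=nh^{3/2}$, and write $\rho=\rho(\nu)$. If $\nu$ is normal, let $\varphi=\varphi_0$ as in \eqref{D0}. Otherwise let
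$$\varphi(t)=(1-|t|/\ell)_+,\qquad\ell=4\rho^{-2/3}.$$
Choose $\varpi$ so that the numbers $d_i=y_{\varpi(i)}$ are in the same order as the $\gamma_i(\varphi)$. Ties among the $\gamma_i$ are broken by an independent uniform ordering.

If the off-diagonal entries are i.i.d., then the $\gamma_i$ are exchangeable. Their ranks then form a uniform permutation which is independent of $y_1,\dots,y_n$. The order statistics of an i.i.d.\ sample, placed in an independent uniform order, are again an i.i.d.\ sample. This proves (iii).

Let $D=n^{-1/2}\diag(d_i-\bar d)$ and $Y=\varphi(H/h)$. Since $n^{-1/2}\bar d=O_p(n^{-1})$, \eqref{trunc} gives $\Delta_p=\|F^{H+D}-F\|+o_p(h)$. By Lemma \ref{clt} and the law of large numbers, the empirical quantile functions of $(\gamma_i)$ and $(d_i)$ converge in $L^2(0,1)$ in probability. The two sequences are ordered alike and $\sum_i\gamma_i=0$. Hence, in probability,
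\begin{equation}\label{corr}
\|D\|_2\to\sigma,\qquad\frac{\tr DY}{\|\Pi Y\|_2}=\frac{n^{-1}\sum_id_i\gamma_i}{(n^{-1}\sum_i\gamma_i^2)^{1/2}}\to\rho\sigma.
\end{equation}

If $\nu$ is normal, then $\rho=1$, and \eqref{corr} implies $\|D-D_0\|_2=o_p(1)$. The lower bound in (ii) is then \eqref{sharp}. The upper bound follows from Theorem \ref{th1} with $\sigma_n$ equal to an arbitrary constant greater than $\sigma$. Since $c_*>1/4$, (i) also holds in this case.

Suppose that $\nu$ is not normal, and put $Z=P_0DP_0$. By \eqref{dual}, $\|Z\|_2^2\le(2+o_p(1))nh^3$. Since $Y=P_0YP_0$ and $V(\varphi)=4\ell/(3\pi)$, \eqref{norms} and \eqref{corr} give
$$\tr YZ=\tr YD=\Big(\rho\sqrt{\frac{4\ell}{3\pi}}+o_p(1)\Big)nh^2.$$
Let $g$ be a primitive of $\varphi(\cdot/h)$. Then
\begin{align*}
n\int\varphi(x/h)\big(F^H(x)-F^{H+Z}(x)\big)dx&=\tr g(H+Z)-\tr g(H)\\
&=\int_0^1\tr g'(H+tZ)Z\,dt.
\end{align*}
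By (F3), the last integral differs from $\tr YZ$ by at most $\|Z\|_2^2/(2\ell h)$. As $\int\varphi(x/h)dx=\ell h$, we conclude that
$$\sup_{|x|\le\ell h}|F^{H+Z}(x)-F^H(x)|\ge\Big(\rho\sqrt{\frac4{3\pi\ell}}-\frac1{\ell^2}-o_p(1)\Big)h.$$
The constant on the right equals $((3\pi)^{-1/2}-1/16)\rho^{4/3}>0.26\,\rho^{4/3}$. Now (i) follows from Lemma \ref{zero} and \eqref{low}. \qed

\subsection{The proofs of Corollary \ref{cor} and Remark \ref{rem}}

For every $d$ we have $\W_n(d)=\W_n(d-\bar d\mathbf 1)+n^{-1/2}\bar dI$. Therefore
\begin{equation}\label{shift}
\Big|\,\|F^{\W_n(d)}-F\|-\|F(\cdot-n^{-1/2}\bar d)-F\|\,\Big|\le\|F^{\W_n(d-\bar d\mathbf 1)}-F\|.
\end{equation}

For (a), take $d_i=x_{ii}$. Then $\bar d=O_p(n^{-1/2})$ and $\sigma(d)\to\sigma$ in probability. The bound follows from \eqref{shift} and Theorem \ref{th1}, with $\sigma_n$ an arbitrary constant greater than $\sigma$. It is sharp by parts (ii) and (iii) of Theorem \ref{th2}.

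For (b), we may assume $q<2$. Take $d_i=x_{ii}I(|x_{ii}|\le\sqrt n)$. This alters $O_p(n^{1-q/2})=o_p(\sqrt n)$ entries, so it alters $\Delta_p$ by $o_p(n^{-1/2})$. Moreover,
$$\E\Big|\bar d-\frac1n\sum_ix_{ii}\Big|\le Cn^{(1-q)/2},\qquad\E|\bar d|\le C,\qquad\E\sigma(d)^2\le Cn^{1-q/2}.$$
So $\sigma(d)\le\sigma_n:=n^{(3-q)/8}$ with probability tending to one. By Theorem \ref{th1}, the right side of \eqref{shift} is $o_p(n^{-1/2})$. It remains to note that $\|F(\cdot-t)-F\|=|t|/\pi+O(|t|^3)$ as $t\to0$. \qed

\medskip
We finish with the two examples of Remark \ref{rem}. In both, the entries above the diagonal are i.i.d.\ uniform signs.

First let $0<q<1$. Let the $x_{ii}$ be independent of each other and of the other entries, equal to $\pm10\sqrt n$ with probability $n^{-q/2}/2$ each and to $0$ otherwise. Then $\E|x_{ii}|^q=10^q$. With probability tending to one, $\|\W_n(0)\|\le3$ (see \cite{AGZ}). On this event, Weyl's inequality shows that at least $\#\{i:x_{ii}>0\}$ eigenvalues of $\W_n$ exceed $2$. Thus $\Delta_p\ge(\frac12-o_p(1))n^{-q/2}$, which is not $O_p(n^{-1/2})$.

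Next let $\nu$ be uniform on $\{-1,1\}$, so that $\rho(\nu)=\sqrt{2/\pi}$. Put $x_{ii}=\varepsilon y_{\varpi(i)}$, where $\varpi$ is as in Theorem \ref{th2} and $\varepsilon$ is one further independent uniform sign. The diagonal entries are i.i.d., and each of them is independent of the whole off-diagonal array. So the $x_{ij}$, $i\le j$, are pairwise independent uniform signs. The proof of Theorem \ref{th2}(i) uses $\tr YZ$ only through its modulus, so it applies to $-D$ as well as to $D$. Since $\frac14(2/\pi)^{2/3}>1/6$ and $c_*<1$, this and Corollary \ref{cor}(a) give $\P(1/6\le n^{2/3}\Delta_p\le1)\to1$.

\section{Basic lemmas}

Here we state the quoted results in the forms used above. Theorem numbers for \cite{GNT,HKM} refer to the arXiv versions.

\begin{lemma}[Theorem 2.2 of \cite{HKM}]\label{local}
Let $H\in\cW_n$ and $n^{-1+\tau}\le\Im z\le1$. For $n\ge n_0(\tau)$,
$$\P\Big(\max_{i,j}|G_{ij}(z)-s(z)\delta_{ij}|>n^{-\tau/7}\Big)\le n^5e^{-\log^2n}.$$
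\end{lemma}

In the notation of \cite{HKM}, this is the case $f=0$, $q=n^\tau/2$, $r=2\lceil\log^2n\rceil$ and $t=eC_*$. For $\Im z>1$ we use the trivial bound $|G_{ij}(z)|\le1$.

\begin{lemma}[Corollary 1.5 of \cite{GNT}]\label{gnt}
Let the $x_{ij}$, $i\le j$, be real and independent, with mean zero, variance one and uniformly bounded fourth moments. Then $\|F^{\W_n}-F\|\le Cn^{-1}\log^{12}n$ with probability tending to one.
\end{lemma}

\begin{lemma}[Theorem 1.4 of \cite{Tropp}]\label{bern}
Let $X_k$ be finitely many independent centered symmetric $N\times N$ random matrices with $\|X_k\|\le a$ and $\|\sum_k\E X_k^2\|\le b$. Then, for $t>0$,
$$\P\Big(\Big\|\sum_kX_k\Big\|\ge t\Big)\le2N\exp\Big(-\frac{t^2/2}{b+at/3}\Big).$$
\end{lemma}

\begin{lemma}[Theorem 4.4.27 of \cite{AGZ}]\label{haar}
Let $U$ be Haar distributed on $SO(n)$, and let $f$ be a real function which is $a$-Lipschitz for the Frobenius norm. Then $\P(|f(U)-\E f(U)|>at)\le Ce^{-cnt^2}$ for $t>0$, with absolute constants $c,C$.
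\end{lemma}

\begin{lemma}[a case of Theorem 5.2 of \cite{dJ}]\label{dj}
Let $R_n$ be nonrandom real symmetric matrices with zero diagonal and $\|R_n\|/\|R_n\|_2\to0$. Let $a_n$ be real random vectors with independent coordinates of mean zero, variance one and uniformly bounded fourth moments. Then $a_n^TR_na_n/(\sqrt2\|R_n\|_2)$ tends in law to $N(0,1)$.
\end{lemma}

\begin{thebibliography}{99}

\bibitem{AGZ} G. W. Anderson, A. Guionnet and O. Zeitouni, \emph{An Introduction to Random Matrices}, Cambridge University Press, 2010.

\bibitem{Bai} Z. D. Bai, Convergence rate of expected spectral distributions of large random matrices. Part I. Wigner matrices, \emph{Ann. Probab.} 21 (1993), 625--648.

\bibitem{BHPZ} Z. D. Bai, J. Hu, G. M. Pan and W. Zhou, A note on rate of convergence in probability to semicircular law, arXiv:1105.3056.

\bibitem{BMT} Z. D. Bai, B. Q. Miao and J. Tsay, A note on the convergence rate of the spectral distributions of large random matrices, \emph{Statist. Probab. Lett.} 34 (1997), 95--101.

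\bibitem{BS} Z. D. Bai and J. W. Silverstein, \emph{Spectral Analysis of Large Dimensional Random Matrices}, 2nd ed., Springer, 2010.

\bibitem{BLZ} P. Bourgade, P. Lopatto and O. Zeitouni, Optimal rigidity and maximum of the characteristic polynomial of Wigner matrices, arXiv:2312.13335.

\bibitem{CEH} G. Cipolloni, L. Erd\H os and J. Henheik, On a Rosenzweig--Porter-type model, arXiv:2607.02446.

\bibitem{CES1} G. Cipolloni, L. Erd\H os and D. Schr\"oder, Eigenstate thermalization hypothesis for Wigner matrices, \emph{Comm. Math. Phys.} 388 (2021); arXiv:2012.13215.

\bibitem{CES2} G. Cipolloni, L. Erd\H os and D. Schr\"oder, Rank-uniform local law for Wigner matrices, \emph{Forum Math. Sigma} 10 (2022); arXiv:2203.01861.

\bibitem{CES3} G. Cipolloni, L. Erd\H os and D. Schr\"oder, Functional central limit theorems for Wigner matrices, \emph{Ann. Appl. Probab.} 33 (2023).

\bibitem{dJ} P. de Jong, A central limit theorem for generalized quadratic forms, \emph{Probab. Theory Related Fields} 75 (1987), 261--277.

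\bibitem{GNT} F. G\"otze, A. Naumov and A. Tikhomirov, Local semicircle law under fourth moment condition, \emph{J. Theoret. Probab.} 33 (2020); arXiv:1904.08723.

\bibitem{GT} F. G\"otze and A. Tikhomirov, Rate of convergence to the semi-circular law, \emph{Probab. Theory Related Fields} 127 (2003), 228--276.

\bibitem{HKM} Y. He, A. Knowles and M. Marcozzi, Local law and complete eigenvector delocalization for supercritical Erd\H os--R\'enyi graphs, \emph{Ann. Probab.} 47 (2019); arXiv:1808.09437.

\bibitem{KY} A. Knowles and J. Yin, Anisotropic local laws for random matrices, \emph{Probab. Theory Related Fields} 169 (2017), 257--352.

\bibitem{LSSY} J. O. Lee, K. Schnelli, B. Stetler and H.-T. Yau, Bulk universality for deformed Wigner matrices, \emph{Ann. Probab.} 44 (2016); arXiv:1405.6634.

\bibitem{PRS} A. Pizzo, D. Renfrew and A. Soshnikov, Fluctuations of matrix entries of regular functions of Wigner matrices, \emph{J. Stat. Phys.} 146 (2012), 550--591.

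\bibitem{SX} K. Schnelli and Y. Xu, Convergence rate to the Tracy--Widom laws for the largest eigenvalue of Wigner matrices, \emph{Comm. Math. Phys.} 393 (2022), 839--907.

\bibitem{Tropp} J. A. Tropp, User-friendly tail bounds for sums of random matrices, \emph{Found. Comput. Math.} 12 (2012), 389--434.

\end{thebibliography}

\end{document}
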